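\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\logg}{\log\log}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Hom}{Hom}
\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Q{\mathbb{Q}}\def\E{\mathbb{E}}
\def\CP{\mathbb{CP}}\def\bH{\mathbb{H}}\def\bG{\mathbb{G}}\def\bS{\mathbb{S}}
\def\cM{\mathcal{M}}\def\cN{\mathcal{N}}\def\cS{\mathcal{S}}\def\cA{\mathcal{A}}
\def\cX{\mathcal{X}}\def\cY{\mathcal{Y}}\def\cZ{\mathcal{Z}}
\def\vol{\mathrm{vol}}\def\Beta{\mathrm{Beta}}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{dfn}[lem]{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Exact Universality of Nearest-Neighbor Ratios\\ at Finite Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
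\maketitle

\begin{abstract}
Nearest-neighbor estimators of intrinsic dimensionality rest on a limit theorem: on a $d$-dimensional manifold, ratios of nearest-neighbor distances converge to a law that depends only on $d$. The convergence is usually slow, and the recent L2N2 estimator compensates by calibrating on Gaussian samples. We ask whether some distributions need no calibration, because the limit law already holds at finite sample sizes. We prove that such a distribution exists on some smooth $d$-dimensional submanifold of $\R^D$ if and only if $d$ is \emph{even} and $D\ge d(d+4)/4$. The bound is attained by complex projective space, where the uncalibrated estimator has relative error $O(n^{-1/2})$ uniformly in $d$. The obstruction in odd dimensions is a relative of Newton's lemma on ovals, and we prove it using mixed Hodge theory.
\end{abstract}

\section{Introduction}

The \emph{intrinsic dimensionality} (ID) of a point cloud is often estimated from the distances $R_1\le R_2\le\cdots$ between each point and its nearest neighbors. Ratios of these distances are useful because they are \emph{universal}: as the sample size $n$ grows, their law forgets the manifold and the density, and retains only the dimension $d$.

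The L2N2 estimator of Ong, Bobrowski, Reinert and Skraba \cite{OBRS} averages $-\logg(R_k/R_j)$ over the sample, and they prove that this average tends to $\log d$ plus a known constant. At practical sample sizes the limit is inaccurate, so they replace it by a line fitted to Gaussian data. For dimensions 10 to 40, the fitted slope is still $0.85$ at $n=500{,}000$, although its limiting value is $1$. One might conclude that finite-sample corrections are unavoidable. A compact manifold must have curvature or a boundary, and unless $n$ is exponential in $d$, nearest neighbors are far enough apart to feel it.

In this paper we ask when universality can be \emph{exact}, so that there is nothing to correct. For smooth manifolds we determine all pairs of intrinsic and ambient dimensions in which this happens. The answer depends on the parity of $d$.

\subsection{Related Work}

The Levina--Bickel \cite{LB}, TwoNN \cite{Facco} and GriDE \cite{Denti} estimators are derived for a homogeneous Poisson process. For i.i.d.\ samples on a manifold, this model is justified in the limit by Penrose and Yukich \cite{PY}. Eckmann and Ruelle \cite{ER} argued that estimating a dimension from the scaling of distances takes exponentially many points. Percus and Martin \cite{PM} expressed finite-size corrections to neighbor distances through the volumes of balls. More recently, Capelli \cite{Capelli} studied how TwoNN scales with $n$, and Dutta et al.\ \cite{Dutta} computed the leading bias of the fixed-radius likelihood estimator in terms of density and curvature. These works describe the first terms of an expansion, whereas we ask when the entire correction vanishes.

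Our question leads to measures whose balls have mass proportional to $r^d$, a subject studied by Kowalski and Preiss \cite{KoP} and Kirchheim and Preiss \cite{KiP}. We borrow from \cite{KiP} the use of moments to show that a support is algebraic. The closest notion is that of a \emph{support $d$-uniform} measure, due to Nimer \cite{Nimer}, for which the power law holds up to the diameter with a constant independent of the center. The sphere $S^2$ is an example by a theorem of Archimedes, and \cite{Nimer} constructs further examples with $d=2$ from unions of spheres. The corresponding volume formula in complex projective space is classical, and is used for instance in beamforming \cite{MSEA}. We are not aware of an earlier use of it in ID estimation.

Parity obstructions for volume functions go back to Newton, who showed that the area cut from a smooth oval by a line is not an algebraic function of the line. Vassiliev \cite{Vas} extended this to smooth bodies in all even-dimensional spaces, using monodromy over the space of all hyperplanes; see also \cite{Agr}. We take from him the idea of continuing a vanishing cycle into the complex domain. In our problem the codimension is arbitrary, only one family of concentric balls is used, and the volume form has complex singularities.

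\subsection{Context and Contributions}

The contributions of this paper are as follows.
\begin{itemize}
\item We characterize exact universality geometrically, with no regularity assumptions. The strict convexity of the outer logarithm in L2N2 shows that two expectations suffice to detect it.
\item We prove that it occurs on a smooth $d$-manifold in $\R^D$ precisely when $d$ is even and $D\ge d(d+4)/4$.
\item We show that on complex projective spaces L2N2 has no curse of dimensionality.
\item We show that the order $D\asymp d^2$ is needed even if the mean log-ratio only has to be correct up to a constant factor.
\end{itemize}

Section \ref{sec:def} defines exact universality. Section \ref{sec:theory} states the results and proves the main theorem. Section \ref{sec:ex} gives examples, and Section \ref{sec:disc} discusses consequences and open problems. The two quantitative bounds are proved in the Appendices.

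\section{Exact Universality of NN-Ratios}\label{sec:def}

Let $\mu$ be a Borel probability measure on $\R^D$ without atoms, and let $\cX_n=\{X_1,\dots,X_n\}$ be an i.i.d.\ sample from $\mu$. We write $B_r(x)$ for the closed Euclidean ball, and $R_k(x,\cX)$ for the distance from $x$ to its $k$-th nearest neighbor in $\cX\setminus\{x\}$. When the arguments are omitted, they are $(X_1,\cX_n)$. As in \cite{OBRS}, for $n>k>j\ge1$ we set
\begin{align*}
L_{k,j}(x,\cX)&:=-\logg\frac{R_k(x,\cX)}{R_j(x,\cX)},\\
\bar L_{k,j}(\cX_n)&:=\frac1n\sum_{i=1}^nL_{k,j}(X_i,\cX_n).
\end{align*}
Let $U_{k,j}\sim\Beta(j,k-j)$. For a homogeneous Poisson process in $\R^d$, the variable $L_{k,j}$ is distributed as
\begin{equation}\label{eq:law}
\log d-\logg(1/U_{k,j}).
\end{equation}
We call this the \emph{universal law}. Its mean is $\log d+C_{k,j}$, where $C_{k,j}:=-\E\logg(1/U_{k,j})$. The uncalibrated L2N2 estimator is therefore
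\[
\widehat d_{k,j}(\cX_n):=\exp\big(\bar L_{k,j}(\cX_n)-C_{k,j}\big).
\]

\begin{dfn}\label{def:exact}
Let $d\ge1$ be an integer. We say that $\mu$ is \emph{$d$-exact} if, for some pair $k>j\ge1$ and all sufficiently large $n$, the variable $L_{k,j}(X_1,\cX_n)$ has the law \eqref{eq:law}.
\end{dfn}

\begin{remark}
The definition asks for little: one pair $(k,j)$, large samples only, and a law that is averaged over the query point. Lemma \ref{lem:rigid} shows that \eqref{eq:law} then holds for every pair and every $n>k$. In particular, $\log\widehat d_{k,j}$ is unbiased at every sample size.
\end{remark}

\section{Theoretical Analysis}\label{sec:theory}

By a \emph{smooth $d$-manifold} we mean an embedded $d$-dimensional $C^\infty$ submanifold of $\R^D$ without boundary. It need not be compact, connected or orientable. We only require the support of $\mu$ to be contained in it. Thus supports with a boundary are allowed, and no density is assumed.

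\begin{thm}\label{thm:main}
There is a $d$-exact distribution whose support lies in a smooth $d$-manifold in $\R^D$ if and only if
\[
d\text{ is even}\qquad\text{and}\qquad D\ge\frac{d(d+4)}4 .
\]
\end{thm}

For $d=2m$, the example is the law $\mu_d$ of the matrix $zz^*$, where $z$ is uniform on the unit sphere of $\C^{m+1}$ and distances are measured in the Frobenius norm. Its support is the standard embedding of the complex projective space $\CP^m$. On this family, the fluctuations of L2N2 are also free of the dimension.

\begin{thm}\label{thm:var}
There is a constant $A_k$, depending only on $k$, such that for all even $d$ and all $n>k>j\ge1$, a sample from $\mu_d$ satisfies
\[
\E\big(\log\widehat d_{k,j}(\cX_n)-\log d\big)^2\le A_k/n.
\]
Consequently, rounding $\widehat d_{k,j}$ returns $d$ with probability at least $1-9A_kd^2/n$.
\end{thm}

Under the universal law, $\E\log(R_2/R_1)=1/d$. The last theorem shows that staying within a constant factor of this value already forces $D$ to be at least of order $d^2$.

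\begin{thm}\label{thm:robust}
There are absolute constants $c,A>0$ with the following property. For every atomless $\mu$ on $\R^D$, there is a sample size $3\le n\le AD^{3/2}$ at which
\[
\E\log(R_2/R_1)\ge c/\sqrt D .
\]
\end{thm}

\begin{remark}
(1) The measures $\mu_d$ show that the order $1/\sqrt D$ in Theorem \ref{thm:robust} is optimal.

\noindent(2) The bound on $D$ in Theorem \ref{thm:main} holds for every $d$-exact measure. Smoothness is used only to exclude odd $d$. We do not exclude odd $d$ for supports that are singular, or merely $C^1$ as in \cite{OBRS}.
\end{remark}

The proof of Theorem \ref{thm:main} has three steps.

\vspace{5pt}
\noindent{\bf Step 1:} Translate exactness into a statement about balls.

\begin{lem}\label{lem:rigid}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\mu$ is $d$-exact.
\item[(b)] For some pair $k>j\ge1$, we have
\[
\E\log(R_k/R_j)=d^{-1}\,\E\log(1/U_{k,j})
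\]
for all large $n$, and $\E\bar L_{k,j}(\cX_n)=\log d+C_{k,j}$ for at least one $n>k$.
\item[(c)] For every $x$ in the support of $\mu$, there is $\rho(x)>0$ with
\begin{equation}\label{eq:arch}
\mu(B_r(x))=(r/\rho(x))^d,\qquad 0\le r\le\rho(x).
\end{equation}
\end{enumerate}
In this case \eqref{eq:law} is the law of $L_{k,j}$ for all $n>k>j\ge1$. Moreover, the support of $\mu$ is a compact real algebraic set, and $\rho^2$ is the restriction of a positive polynomial.
\end{lem}

\noindent{\bf Step 2:} Find the smallest ambient dimension.

\begin{lem}\label{lem:dim}
If $\mu$ is $d$-exact, then $D\ge d(d+4)/4$. For even $d$, the measure $\mu_d$ is $d$-exact and lies in an affine space of dimension $d(d+4)/4$.
\end{lem}

\noindent{\bf Step 3:} Show that in odd dimensions, \eqref{eq:arch} fails on a compact algebraic manifold even for one center and small radii. Recall that a manifold or a function is called \emph{Nash} if it is $C^\infty$ and semialgebraic. It is then real analytic \cite[Ch.~8]{BCR}.

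\begin{lem}\label{lem:odd}
Let $\cS\subset\R^D$ be a compact Nash manifold without boundary, of odd dimension $d$. Let $f>0$ be a Nash function on $\cS$, and let $x\in\cS$. Then
\[
F(r):=\int_{\cS\cap B_r(x)}f\,d\vol
\]
does not agree with a rational function of $r$ on any interval $(0,\epsilon)$.
\end{lem}

Compactness is essential here, since $F(r)$ is a multiple of $r^d$ for Lebesgue measure on $\R^d$. Lemma \ref{lem:odd} therefore cannot be proved by a local expansion at $x$.

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:dim} gives existence and the bound on $D$. Suppose that $\mu$ is $d$-exact and that its support $\cS$ lies in a smooth $d$-manifold $\cM$. We must show that $d$ is even.

For $x\in\cM$ we have $\vol(\cM\cap B_r(x))\sim\omega_dr^d$ as $r\to0$, where $\omega_d$ is the volume of the unit ball in $\R^d$. By \eqref{eq:arch}, the derivative of $\mu$ with respect to $\vol$ is finite everywhere on $\cM$. It equals $f:=1/(\omega_d\rho^d)$ on $\cS$, and zero elsewhere. The Besicovitch differentiation theorem gives $\mu=f\,\vol|_{\cS}$. Since $f$ is continuous and positive, \eqref{eq:arch} now says that $\cS$ has density $1$ in $\cM$ at each of its points.

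If $\cS$ were not open in $\cM$, then in some chart an open ball disjoint from $\cS$ would touch $\cS$. At the point of contact, the density would be at most $1/2$. Hence $\cS$ is open in $\cM$. By Lemma \ref{lem:rigid}, it is a compact Nash manifold without boundary and $f$ is Nash. As $F(r)=(r/\rho(x))^d$ for small $r$, Lemma \ref{lem:odd} shows that $d$ is even.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rigid}]
For $0<u<1$, let
\[
q_x(u):=\inf\{r:\mu(B_r(x))\ge u\}.
\]
This function is positive, nondecreasing and left-continuous in $u$. Define a measure $\nu_x$ on $(0,1)$ by
\begin{equation}\label{eq:nu}
\nu_x[u,v):=\log\big(q_x(v)/q_x(u)\big).
\end{equation}
Let $U_{(1)}<\dots<U_{(n-1)}$ be uniform order statistics, independent of $X\sim\mu$. The vector $(R_i)_i$ has the law of $(q_X(U_{(i)}))_i$, so
\begin{equation}\label{eq:rep}
\log(R_k/R_j)\overset{\mathrm{law}}=\nu_X[U_{(j)},U_{(k)}).
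\end{equation}
The ratio $U_{(j)}/U_{(k)}$ has the law of $U_{k,j}$ and is independent of $U_{(k)}$.

Under (c) we have $q_x(u)=\rho(x)u^{1/d}$, and \eqref{eq:rep} gives the universal law for all $n>k>j$. Next, (a) implies (b) because $\log(R_k/R_j)=e^{-L_{k,j}}$. It remains to deduce (c) and the last assertion from (b).

\emph{The first expectation determines $\nu:=\E\nu_X$.} By \eqref{eq:rep},
\begin{equation}\label{eq:mean}
\E\log(R_k/R_j)=\int\mathbb P\big(U_{(j)}\le u<U_{(k)}\big)\,\nu(du).
\end{equation}
This is finite for large $n$, so $\nu$ is locally finite on $(0,1)$. Put $g(v):=\E\,\nu[vU_{k,j},v)$ and $g_0:=d^{-1}\E\log(1/U_{k,j})$. Conditioning on $U_{(k)}$ gives
\[
\int_0^1(g(v)-g_0)\,v^{k-1}(1-v)^{n-1-k}\,dv=0,\qquad n\ge n_0 .
\]
The integrand for $n=n_0$ is integrable and orthogonal to every polynomial. Hence $g=g_0$ almost everywhere.

Fix $0<a<1$ and let $h(v):=\nu[av,v)$. Splitting the interval $[avU_{k,j},v)$ in two ways gives
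\[
h(v)+g(av)=g(v)+\E h(vU_{k,j}).
\]
Thus $h(v)=\E h(vU_{k,j})$ for almost every $v$. We use the following case of the Lau--Rao theorem \cite{LR}. Let $H\ge0$ be locally integrable on $[0,\infty)$, and let $\xi$ have a positive density on $(0,\infty)$. If $H(s)=\E H(s+\xi)$ for almost every $s$, then $H$ is almost everywhere constant.

We apply this to $H(s)=h(v_0e^{-s})$ and $\xi=\log(1/U_{k,j})$, for each $v_0<1$. Since $h$ is left-continuous, it is constant. So $\nu[av,v)$ depends only on $a$. It is monotone and additive in $\log a$, hence linear, and $g=g_0$ fixes the slope:
\begin{equation}\label{eq:nulin}
\nu[u,v)=d^{-1}\log(v/u).
\end{equation}

\emph{The second expectation removes the average over $X$.} For the value of $n$ in the second condition of (b), let
\[
Z:=\frac{\nu_X[U_{(j)},U_{(k)})}{d^{-1}\log(U_{(k)}/U_{(j)})}.
\]
Then $\E Z=1$ by \eqref{eq:nulin}, while
\[
\E(-\log Z)=\E\bar L_{k,j}(\cX_n)-\log d-C_{k,j}=0.
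\]
The function $z-1-\log z$ is nonnegative and vanishes only at $z=1$. Therefore $Z=1$ almost surely. By Fubini's theorem and left-continuity, $q_x(u)=\rho(x)u^{1/d}$ for $\mu$-almost every $x$ and all $u$. This is \eqref{eq:arch} for almost every $x$. In particular, the support is bounded.

\emph{The support is algebraic.} Define the polynomials
\begin{align*}
Q(x)&:=\tfrac{d+2}{d}\,\E|x-X|^2,\\
P_l(x)&:=\E|x-X|^{2l}-\tfrac d{d+2l}\,Q(x)^l,\qquad l\ge1 .
\end{align*}
Note that $Q>0$. A bounded random variable is determined by its moments. Hence \eqref{eq:arch} holds at a point $x\in\R^D$ if and only if every $P_l(x)$ vanishes, and then $\rho(x)^2=Q(x)$. The common zero set of the $P_l$ is closed and has full measure, so it contains the support. Conversely, every point satisfying \eqref{eq:arch} belongs to the support.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:dim}]
Write $D_*:=d(d+4)/4>1$. Translate so that $\E X=0$, and let $\Sigma$ be the covariance matrix of $X$. Put $\sigma^2:=\tr\Sigma$ and $v:=\Var(|X|^2)$.

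By \eqref{eq:arch}, for $x$ in the support, $|x-X|^2$ has the law of $\rho(x)^2U^{2/d}$ with $U$ uniform. Since $\E U^{2l/d}=d/(d+2l)$,
\[
\Var(|x-X|^2)=\frac{(\E|x-X|^2)^2}{D_*}=\frac{(|x|^2+\sigma^2)^2}{D_*}.
\]
The left side equals $\Var(|X|^2-2\langle x,X\rangle)$. We average over $x\sim\mu$. The covariance term is linear in $x$ and drops out, leaving
\begin{equation}\label{eq:trace}
v+4\tr(\Sigma^2)=(v+4\sigma^4)/D_* .
\end{equation}
Hence $\tr(\Sigma^2)\le\sigma^4/D_*$. The Cauchy--Schwarz inequality gives $\tr(\Sigma^2)\ge\sigma^4/D$, so $D\ge D_*$.

Now let $d=2m$. The Hermitian matrices of order $m+1$ and trace one form an affine space of dimension $m(m+2)=D_*$. For unit vectors $z,w\in\C^{m+1}$,
\[
\|zz^*-ww^*\|^2=2\big(1-|\langle z,w\rangle|^2\big).
\]
Represent a uniform $z$ as a normalized complex Gaussian vector. Then $1-|\langle z,w\rangle|^2$ has the law of $(e_1+\dots+e_m)/(e_0+\dots+e_m)$ for i.i.d.\ exponential variables $e_i$, which is $\Beta(m,1)$. Thus $\mu_d(B_r(ww^*))=(r^2/2)^m$ for $r\le\sqrt2$. This is \eqref{eq:arch} with $\rho=\sqrt2$.
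\end{proof}

\subsection{The Obstruction in Odd Dimensions}

The idea behind Lemma \ref{lem:odd} is as follows. The derivative $F'(r)$ is an integral over a small sphere around $x$. If $F'$ is single-valued in the complex plane and $d$ is odd, we show that this sphere is homologically nontrivial in a certain projective variety. But the sphere bounds the rest of the compact manifold.

We first state the results from Hodge theory that we use; see \cite{PS} for a textbook account. Let $T\subset\C\setminus\{0\}$ be the complement of a finite set. Fix $r_0>0$ with $(0,r_0]\subset T$, and let $\pi:=\pi_1(T,r_0)$. A \emph{variation} means an admissible, graded-polarizable variation of rational mixed Hodge structure (MHS) on $T$. We identify its local system with the representation of $\pi$ on the fiber at $r_0$.

\begin{itemize}
\item[(H1)] Variations form an abelian category with tensor products and duals, with kernels and images taken in the underlying local systems. Morphisms are strict for the weight filtration $W$. For every variation $\bG$, the representation $\mathrm{Gr}^W\bG$ is semisimple \cite{Del,SZ,Kas}.
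\item[(H2)] The invariants $\bG^\pi$ form a constant subvariation of $\bG$. This is the theorem of the fixed part \cite{SZ}.
\item[(H3)] The limit MHS at $r=0$ is an exact tensor functor $\psi$ from variations to MHS. The vector space underlying $\psi\bG$ is the fiber at $r_0$, and $\psi$ sends a constant variation to its fiber \cite{SZ}.
\end{itemize}

Next, let $\bar\cY$ be a smooth projective variety with a morphism $r:\bar\cY\to\mathbb P^1$, and let $\cY$ be the complement of a simple normal crossing divisor. Suppose that $\bar\cY$ and all strata of the divisor are smooth over $T$. Fix a degree $i$, and let $\bH$ and $\bar\bH$ be the local systems with fibers $H^i(\cY_r,\Q)$ and $H^i(\bar\cY_r,\Q)$.

\begin{itemize}
\item[(H4)] Both are variations, $\bar\bH$ is pure of weight $i$, and the image of the restriction $\bar\bH\to\bH$ is $W_i\bH$ \cite[Cor.~3.2.17]{Del}, \cite{SZ}.
\item[(H5)] Every $\pi$-invariant class in $H^i(\bar\cY_{r_0},\Q)$ is the restriction of a class on $\bar\cY$ \cite[Thm.~4.1.1]{Del}.
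\item[(H6)] If $r$ is a submersion along $\cY_0$, then compact cycles in $\cY_0$ can be moved into nearby fibers. The dual map $\psi\bH\to H^i(\cY_0,\Q)$ is a morphism of MHS \cite{Saito}.
\end{itemize}

In the language of \cite{Saito}, (H6) arises as follows. Nearby cycles commute with projective direct images. So $\psi\bH$ is the cohomology of $\bar\cY_0$ with coefficients in the nearby cycles of the derived direct image of $\Q_{\cY}$ on $\bar\cY$. On the open subset $\cY_0$ these coefficients are the constant sheaf, and the map in (H6) is restriction to that subset.

\begin{proof}[Proof of Lemma \ref{lem:odd}]
Write $d=2p+1$, and suppose that $F$ is rational on $(0,\epsilon)$.

\emph{1. An algebraic model.} The set
\[
\{(y,\xi):y\in\cS,\ \xi\in\textstyle\bigwedge^dT_y\cS,\ |\xi|=f(y)\}
\]
is a compact Nash manifold in $\R^D\times\bigwedge^d\R^D$, and it covers $\cS$ twice. The polynomial $d$-form $\Omega:=\sum_I\xi_I\,dy_I$ vanishes nowhere on it, and its associated measure is the lift of $f\,\vol$. Let $\cN$ be a connected component containing a point above $x$, oriented by $\Omega$.

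The polynomial $t:=|y-x|^2$ vanishes on a set $P\subset\cN$ of one or two points, each a nondegenerate minimum. For small $r>0$,
\begin{equation}\label{eq:vol}
\int_{\cN\cap\{t\le r^2\}}\Omega=|P|\,F(r).
\end{equation}

By the Artin--Mazur theorem \cite[Thm.~8.4.4]{BCR}, a connected Nash manifold is the diffeomorphic image, under a linear projection, of an open subset of a nonsingular irreducible real algebraic set. We identify $\cN$ with such an open subset, and let $\cZ$ be the smooth locus of the complexification of the algebraic set. Then $\cZ\supset\cN$ is a smooth complex variety of dimension $d$, on which $t$ and $\Omega$ are regular. By the analytic Morse lemma, each point of $P$ has holomorphic coordinates $z$ in which $\cN$ is the real locus and $t=z_1^2+\dots+z_d^2$.

\emph{2. The family of complex spheres.} Blow up $\cZ\times\C$ at $P\times\{0\}$, and write $r$ for the coordinate on $\C$. Let $\cY$ be the strict transform of $\{t=r^2\}$, with the strict transform of $\cZ\times\{0\}$ removed.

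Over $r\ne0$, the variety $\cY$ is just $\{t=r^2\}$, which is smooth there. Near $r=0$, it is given in the charts $z=rv$ by the equation $v_1^2+\dots+v_d^2=1$. Hence $\cY$ is smooth, $r$ is a submersion along $\cY_0$, and $\cY_0$ consists of $|P|$ copies of this affine quadric.

For small $r\in\C$, let $\delta_r\subset\cY_r$ be the cycle formed by the spheres $\{v\in\R^d:|v|=1\}$. For $r>0$ it is the boundary of $\cN\cap\{t\le r^2\}$, and we orient it accordingly. Up to sign, it is also the boundary of the compact oriented manifold
\[
\big\{(w,\sqrt{t(w)}):w\in\cN,\ t(w)\ge r^2\big\}\subset\cY.
\]
Therefore
\begin{equation}\label{eq:bounds}
[\delta_r]=0\quad\text{in }H_{2p}(\cY,\Q)\quad\text{for small }r>0.
\end{equation}
By resolution of singularities and generic smoothness, we can choose $\bar\cY$ and $T$ as above. We take $i=2p$ and $r_0$ small.

\emph{3. The role of parity.} The affine quadric is the complement of a smooth projective quadric $\mathcal Q_{2p-1}$ in a smooth projective quadric $\mathcal Q_{2p}$, where the subscripts are complex dimensions and $\mathcal Q_{-1}=\emptyset$. The cohomology of a smooth projective quadric is spanned by algebraic classes. In particular $H^{2p-1}(\mathcal Q_{2p-1})=0$, so the Gysin sequence shows that $H^{2p}(\mathcal Q_{2p})$ surjects onto $H^{2p}$ of the affine quadric. Thus $H^{2p}(\cY_0,\Q)$ is pure of type $(p,p)$.

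It follows that evaluation on $\delta_0$ is a morphism from $H^{2p}(\cY_0,\Q)$ to the one-dimensional Hodge structure $\Q(-p)$, of weight $2p$. By (H6), evaluation on $\delta_{r_0}$ is a morphism of MHS
\[
\delta:\psi\bH\to\Q(-p).
\]

\emph{4. The role of rationality.} For $r\in T$, write $\Omega=dr\wedge\eta_r$ along $\cY_r$. The form $\eta_r$ is holomorphic of top degree on $\cY_r$, hence closed. Its integral over a continuously transported compact cycle is holomorphic in $r$, by the Leray residue formula \cite[Ch.~10]{AGV}. By \eqref{eq:vol}, for small $r>0$,
\[
\int_{\delta_r}\eta_r=|P|\,F'(r)>0.
\]
The right side is rational, so it returns to the same value after continuation along any loop in $T$. A multiple $\eta\in H^{2p}(\cY_{r_0},\C)$ of $[\eta_{r_0}]$ therefore satisfies
\begin{equation}\label{eq:period}
\delta(g\eta)=1\qquad\text{for all }g\in\pi .
\end{equation}

\emph{5. Passing to a quotient.} The class $\eta$ need not be invariant, so we divide out the part of $\bH$ that $\delta$ cannot see. Let $\bG$ be the quotient of $\bH$ by the sum of all subvariations whose fiber at $r_0$ is killed by $\delta$. Then $\delta$ descends to a morphism $\psi\bG\to\Q(-p)$, and it kills no nonzero subvariation of $\bG$. We claim that, for $\gamma$ in the complexified fiber of $\bG$,
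\begin{equation}\label{eq:faithful}
\delta(g\gamma)=0\text{ for all }g\in\pi\quad\Longrightarrow\quad\gamma=0 .
\end{equation}

The vectors satisfying the left side form a subrepresentation defined over $\Q$. Suppose it is nonzero, and choose an irreducible rational subrepresentation of it. By the Jordan--H\"older theorem and (H1), this is isomorphic to a direct summand of the representation $\bS:=\mathrm{Gr}^W\bG$. Hence
\[
\cA:=\{u\in\Hom(\bS,\bG)^\pi:\delta\circ u=0\}\ne0 .
\]
By (H2) and (H3), $\cA$ is the kernel of a morphism of MHS,
\[
\Hom(\bS,\bG)^\pi\to\Hom(\psi\bS,\psi\bG)\to\Hom(\psi\bS,\Q(-p)).
\]
So $\cA$ is a constant subvariation of $\Hom(\bS,\bG)$. The image of the evaluation map $\cA\otimes\bS\to\bG$ is then a nonzero subvariation killed by $\delta$. This contradiction proves \eqref{eq:faithful}.

\emph{6. Conclusion.} Let $\bar\eta$ be the image of $\eta$ in $\bG\otimes\C$. It is nonzero by \eqref{eq:period}. Applying \eqref{eq:faithful} to $g\bar\eta-\bar\eta$ shows that it is invariant, so $\bG^\pi\ne0$. By \eqref{eq:faithful} again, $\delta$ is injective on $\bG^\pi$. Thus (H2) and (H3) give an isomorphism of MHS $\delta:\bG^\pi\to\Q(-p)$.

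In particular $\bG^\pi\subset W_{2p}\bG$. By (H4) and strictness, $W_{2p}\bG$ is the image of $\bar\bH$. Since $\bar\bH$ is semisimple, a nonzero vector of $\bG^\pi$ lifts to an invariant class $\kappa\in H^{2p}(\bar\cY_{r_0},\Q)$, and this class is nonzero on $\delta_{r_0}$. By (H5), $\kappa$ extends to $\bar\cY$. Hence $\delta_{r_0}$ is not a boundary in $\bar\cY$, which contradicts \eqref{eq:bounds}.
\end{proof}

\begin{remark}
For even $d$, the middle cohomology of the affine quadric has weight $d$ rather than $d-1$. The invariant class then has too large a weight to come from $\bar\cY$, and the last step fails. For $d=2$, the quadric is $\C\setminus\{0\}$ and the class is $dz/z$.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Small Codimension}
By Lemma \ref{lem:dim}, no distribution on $\R^d$ is $d$-exact, and none on $\R^{d+1}$ is $d$-exact for $d\ge3$. For $d=2$ and $D=3$, equation \eqref{eq:trace} forces $v=0$. The support then lies on a sphere centered at the mean, and $\rho$ is constant on it. By the proof of Theorem \ref{thm:main}, $\mu$ is the uniform measure on that sphere.

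\subsection{Other Exact Manifolds}
Projective spaces are not the only connected examples. For $a\ge1$, embed $\CP^a\times S^{2a+2}$ by
\[
(zz^*,w)\mapsto zz^*\otimes(1,w)/\sqrt2,
\]
and equip it with the product of the uniform measures. The image consists of unit vectors. The inner product of a fixed point with a random point is $s_1s_2$, where $s_1\sim\Beta(1,a)$ and $s_2\sim\Beta(a+1,a+1)$ are independent. In terms of rising factorials,
\[
\E(s_1s_2)^l=\frac{(1)_l}{(a+1)_l}\cdot\frac{(a+1)_l}{(2a+2)_l}=\frac{(1)_l}{(2a+2)_l}.
\]
So $s_1s_2\sim\Beta(1,2a+1)$, and \eqref{eq:arch} holds with $\rho=\sqrt2$ and $d=4a+2$. For instance, $S^2\times S^4$ carries a $6$-exact distribution.

\subsection{Infinite Ambient Dimension}
For every $d\ge2$, the sphere $S^2$ with the metric $|x-y|^{2/d}$ embeds isometrically in Hilbert space, by a theorem of Schoenberg \cite{Sch}. Its balls have probability $r^d/4$, up to the diameter. So \eqref{eq:arch} is possible for odd $d\ge3$ on a nonsmooth set in infinite dimensions. Positivity of Gram matrices alone therefore cannot yield the parity obstruction.

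\section{Discussion}\label{sec:disc}

\noindent{\bf Calibration:}
The finite-sample constants of L2N2 cannot be chosen independently of the distribution. For $n=2{,}500$ and dimensions 10 to 40, the Gaussian fit reported in \cite{OBRS} is $\bar L_{2,1}\approx0.7623\log d+1.1070$. On $\CP^{20}\subset\R^{440}$, the mean of $\bar L_{2,1}$ is exactly $\log40+C_{2,1}\approx4.266$. Inverting the fitted line at this value gives a dimension of about $63$, whereas the uncalibrated formula gives $40$. The spaces $\CP^m$ are easy to sample, and would let a benchmark detect overcorrection.

\vspace{5pt}
\noindent{\bf Sample Complexity:}
By Theorem \ref{thm:var}, $O(d^2)$ points identify the dimension of $\CP^{d/2}$. At that sample size and for large $d$, a typical nearest neighbor is almost a full diameter away. The universal law can thus hold far outside the local regime in which it is usually derived.

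\vspace{5pt}
\noindent{\bf Future Work:}
We leave three questions open. The first is whether odd $d$ can occur in $\R^D$ when the support is not smooth. By Lemma \ref{lem:rigid}, such a support would still be algebraic. The second is whether $\mu_d$ is, up to similarity, the only $d$-exact measure with $D=d(d+4)/4$ when $d\ge4$. The third is whether unbiasedness of $\bar L_{k,j}$ for all $n$ implies exactness by itself, without the first condition in Lemma \ref{lem:rigid}(b).

\appendices

\section{Proof of Theorem \ref{thm:var}}

Here $A$ denotes constants that depend only on $k$. There is no bias by Lemma \ref{lem:rigid}, so it suffices to bound the variance.

Put $u_{ab}:=(|X_a-X_b|/\sqrt2)^d=u_{ba}$. Given $X_a$, the variables $u_{ab}$ with $b\ne a$ are i.i.d.\ uniform. Let $\ell_a(\cX):=L_{k,j}(X_a,\cX)-\log d$. It has the law of $-\logg(1/U_{k,j})$, which has finite moments of all orders. This settles the case $n\le k+2$, so we assume $n\ge k+3$.

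For $a\ge2$, let $\Delta_a:=\ell_a(\cX_n)-\ell_a(\cX_n\setminus\{X_1\})$. The Efron--Stein inequality \cite{ES} gives
\[
\Var\bar L_{k,j}(\cX_n)\le\frac1n\,\E\Big(\ell_1(\cX_n)+\sum_{a\ge2}\Delta_a\Big)^2 .
\]
Let $I_a$ indicate that $X_1$ is among the $k$ nearest neighbors of $X_a$. Since $\Delta_a=\Delta_aI_a$, we have $(\sum_a\Delta_a)^2\le\sum_{a,b}\Delta_a^2I_b$. We show that this double sum has expectation at most $A$.

The rank of $X_1$ among the neighbors of $X_a$ is uniform, and is independent of the ordered distances. Condition on this rank being $i\le k$. Then $u_{a1}$ is the $i$-th uniform order statistic, so $nu_{a1}$ has fourth moment at most $A$. Also, $\Delta_a$ is a difference of two variables, each distributed as $-\logg(1/U_{k',j'})$ for some $j'<k'\le k+1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:mom}
\E\big[(1+nu_{a1})^2(1+\Delta_a^4)I_a\big]\le A/n .
\end{equation}
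The same bound holds if one point other than $X_1$ and $X_a$ is first deleted from the sample.

Consider the pairs in which $b=a$, or $X_b$ is among the $k+1$ nearest neighbors of $X_a$. Together they contribute at most $(k+2)\sum_a\Delta_a^2$, whose expectation is at most $A$ by \eqref{eq:mom}.

For every other pair we have $\Delta_a=\Delta_a'$ and $I_b\le I_b'$, where $\Delta'_a$ is computed with $X_b$ deleted and $I'_b$ with $X_a$ deleted. Given $X_1,X_a,X_b$, the conditional expectations of $(\Delta'_a)^4$ and $I'_b$ are functions $g(u_{a1})$ and $h(u_{b1})$. The variables $u_{a1}$ and $u_{b1}$ are independent and uniform, as one sees by conditioning on $X_1$. The conditional Cauchy--Schwarz inequality gives
\[
\E\big[(\Delta_a')^2I_b'\big]\le\int_0^1\!\sqrt{g(u)}\,du\int_0^1\!\sqrt{h(u)}\,du .
\]
By \eqref{eq:mom},
\[
\Big(\int_0^1\!\sqrt g\Big)^2\le\int_0^1\!\frac{du}{(1+nu)^2}\int_0^1\!(1+nu)^2g(u)\,du\le\frac A{n^2},
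\]
and the same holds for $h$. Each pair thus contributes at most $A/n^2$, which proves the variance bound.

Finally, a rounding error requires
\[
|\log\widehat d_{k,j}-\log d|\ge\log\big(1+\tfrac1{2d}\big)\ge\tfrac1{3d},
\]
and Chebyshev's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:robust}}

Here $A$ denotes absolute constants. Fix an integer $K\ge1$, let $\epsilon:=2^{-K}$, and put
\[
\theta:=\epsilon^{1/3}+\max_{n=2^l+1,\ 1\le l\le K}\E\log(R_2/R_1).
\]
We show that $\theta\ge c_0/\sqrt D$ for an absolute constant $c_0>0$. The theorem follows by taking the least $K\ge1$ with $\epsilon^{1/3}\le c_0/(2\sqrt D)$. We may assume that $\theta$ is smaller than any given absolute constant.

\emph{Distances from a typical point concentrate.} With $\nu_x$ as in \eqref{eq:nu}, let
\[
\Theta(x):=\int_{[\epsilon,1)}u^{1/3}(1-u)\,\nu_x(du).
\]
For $(k,j)=(2,1)$ and $n=N+1$, the integrand in \eqref{eq:mean} is $Nu(1-u)^{N-1}$. If $N=2^l$ with $l\ge1$, and $1/N\le u<2/N$, then
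\[
u^{1/3}(1-u)\le A\,2^{-l/3}\,Nu(1-u)^{N-1}.
\]
Summing over $l\le K$ gives $\E\Theta(X)\le A\theta$. So $\Theta\le A\theta$ on a set $G_0$ with $\mu(G_0)\ge0.9$.

Let $\varrho(x):=q_x(2/3)$ and $\tau_x:=\log(|x-X|/\varrho(x))$. We can realize $|x-X|$ as $q_x(U)$ with $U$ uniform. The positive and negative parts of $\tau_x$ then satisfy
\begin{align*}
\tau_x^+&=\int_{[2/3,1)}\mathbf 1\{u<U\}\,\nu_x(du),\\
\min(\tau_x^-,1)&\le\mathbf 1\{U<\epsilon\}+\int_{[\epsilon,2/3)}\mathbf 1\{U\le u\}\,\nu_x(du).
\end{align*}
Taking expectations in the first line and using Minkowski's inequality in the second, we obtain
\begin{equation}\label{eq:conc}
\E\tau_x^+\le A\theta,\quad\|\min(\tau_x^-,1)\|_{L^3}\le A\theta,\qquad x\in G_0 .
\end{equation}

\emph{The radius $\varrho$ is nearly constant on a large set.} By Markov's inequality, $\mathbb P(|\tau_x|>A\theta)\le0.1$ for $x\in G_0$, with a larger $A$. Take two independent points. With probability at least $0.81-0.2>0.6$, both lie in $G_0$ and their log-distance is within $A\theta$ of both values of $\log\varrho$.

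By Fubini's theorem, after rescaling the data, there is a set $G\subset G_0$ with $\mu(G)\ge0.6$ on which $|\log\varrho|\le A\theta$. The balls $B_{\varrho(x)}(x)$ have mass at least $2/3$, so any two of them meet. Hence $G$ has diameter at most $3$.

\emph{Inner products are small.} Now let $Y,Y'$ be independent with law $\mu(\,\cdot\mid G)$, translated so that $\E Y=0$. Let $\Sigma$ be their covariance matrix. Put $s(x,y):=1-|x-y|^2$ and $\bar s(x):=\E s(x,Y)$. On $G\times G$ we have
\[
s^+\le2\min\big((\log|x-y|)^-,1\big),\quad s^-\le18(\log|x-y|)^+ .
\]
So \eqref{eq:conc} gives $\|s(x,Y)^+\|_{L^3}\le A\theta$ and $|\bar s(x)|\le A\theta$ for all $x\in G$. A direct calculation shows that
\begin{align*}
\E\bar s(Y)&=1-2\tr\Sigma,\\
2\langle x,y\rangle&=s(x,y)-\bar s(x)-\bar s(y)+\E\bar s(Y).
\end{align*}
Therefore $\tr\Sigma\ge1/4$ and $\|\langle Y,Y'\rangle^+\|_{L^3}\le A\theta$.

Since $\E\langle Y,Y'\rangle^3=|\E Y^{\otimes3}|^2\ge0$, the negative part of $\langle Y,Y'\rangle$ obeys the same $L^3$ bound. We conclude that
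\[
A\theta^2\ge\E\langle Y,Y'\rangle^2=\tr(\Sigma^2)\ge\frac{(\tr\Sigma)^2}D\ge\frac1{16D},
\]
as required. \qed

\end{document}
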